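# A Short Proof of the Oracle Property of the Adaptive LASSO for Cox's Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

## Summary

We revisit the large sample theory of the adaptive LASSO (ALASSO) estimator of Zhang & Lu (2007) for Cox's model, and give a short proof of their consistency and oracle theorems. The setting is theirs: a fixed number $d$ of covariates, independent and identically distributed subjects, the Andersen–Gill regularity conditions, and the same requirements on the tuning parameter $\lambda_n$. The proof starts from the fact that the adaptive penalty is at most $d\lambda_n$ at the maximum partial likelihood estimate. Consequently, when $\lambda_n\to0$, penalization moves this estimate by at most a multiple of $\sqrt{\lambda_n}$, and deletes every variable whose unpenalized coefficient is below another such multiple. Sparsity then follows without first proving root-$n$ consistency, and one linear equation gives the limiting distribution, including its bias. The argument also covers weights formed from any root-$n$ consistent estimator.

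*Some key words:* Adaptive LASSO, Convexity, Oracle property, Partial likelihood, Proportional hazards model, Thresholding.

## 1 Introduction

In the proportional hazards model (Cox 1972), a subject with covariates $z=(z_1,\dots,z_d)'$ fails at the rate
$$h(t\mid z)=h_0(t)\exp(\beta'z),\tag{1}$$
where the baseline hazard $h_0$ is unknown. To find the nonzero components of $\beta$, Zhang & Lu (2007) penalized the log partial likelihood by an $L_1$ norm in which each coefficient is divided by its unpenalized estimate. They proved that, with suitable tuning, the resulting ALASSO estimator has the oracle property: it discards the irrelevant variables, and estimates the other coefficients with the asymptotic variance attained in the true submodel. Zou (2006) obtained corresponding results for linear and generalized linear models.

The proofs of such results known to us follow three routes. Zhang & Lu, following Fan & Li (2002), first obtain the root-$n$ rate by bounding the criterion on a sphere about the true value. They then examine the signs of its derivatives throughout a root-$n$ neighborhood, and finally expand the score on the submodel. Zou (2006) passes to the limit in a rescaled criterion. This limit takes the value $+\infty$, so he appeals to epi-convergence theory (Geyer 1994; Knight & Fu 2000), and then treats exact zeros by a separate argument. The third route solves the problem on the true submodel, finds the rate of that solution, and verifies the Karush–Kuhn–Tucker inequalities for the full problem; see Wainwright (2009) and, for Cox's model, Bradic, Fan & Jiang (2011). On each route, a sharp rate for a penalized estimator is established before sparsity.

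In this paper we remove that step by comparing the ALASSO with the unpenalized estimate instead of the true value. A deterministic lemma, in which the true value does not appear, gives existence, uniqueness, a distance bound and a selection threshold together. Its proof uses only convexity, Taylor's theorem and the vanishing of a derivative at a minimum. Both theorems of Zhang & Lu follow in a few lines.

The closest earlier work is that of Amann & Schneider (2018) on linear regression. Their Lemma 1 bounds the difference between the ALASSO and least squares estimators, and yields a least squares version of our distance bound. They derive it from the Karush–Kuhn–Tucker conditions, and their selection result (Theorem 6) rests on a separately proved rate (Proposition 3). Our observation is that the distance bound alone forces the zeros, and that it holds for a convex loss with local curvature. We also borrow from other sources. For orthogonal designs the ALASSO is known to be an exact thresholding rule (Zou 2006; Pötscher & Schneider 2009). Measuring coefficients as multiples of the full fit, so that the full fit has size $d$, is the idea of the nonnegative garrote (Breiman 1995; Yuan & Lin 2007). Expansion about the unpenalized estimate underlies the approximation of Wang & Leng (2007), and the extension of a bound from a sphere to its exterior is a standard use of convexity (Hjort & Pollard 1993).

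## 2 The Partial Likelihood and the ALASSO Criterion

For subject $i=1,\dots,n$, let $T_i$ be the failure time, $C_i$ the censoring time and $z_i(t)$ the predictable, possibly time-dependent, covariate vector. We assume that the triples $(z_i,T_i,C_i)$ are independent and identically distributed, that $T_i$ and $C_i$ are independent given $z_i$, and that (1) holds with $\beta=\beta_0$. Observation is on $[0,1]$. Put $N_i(t)=1(T_i\le t,\,T_i\le C_i)$ and $Y_i(t)=1\{\min(T_i,C_i)\ge t\}$, so that $N_i$ has intensity $Y_i(t)\exp\{\beta_0'z_i(t)\}h_0(t)$. For $k=0,1,2$, let
$$S^{(k)}(\beta,t)=\frac1n\sum_{i=1}^nY_i(t)z_i(t)^{\otimes k}e^{\beta'z_i(t)},\qquad s^{(k)}(\beta,t)=E\,S^{(k)}(\beta,t).$$
Set $V=S^{(2)}/S^{(0)}-(S^{(1)}/S^{(0)})^{\otimes2}$, and define $v$ in the same way from the $s^{(k)}$. The information matrix is
$$I=\int_0^1v(\beta_0,t)\,s^{(0)}(\beta_0,t)\,h_0(t)\,dt .$$

The log partial likelihood is
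$$l_n(\beta)=\sum_{i=1}^n\int_0^1\big[\beta'z_i(t)-\log\{nS^{(0)}(\beta,t)\}\big]\,dN_i(t).$$
We work with $f_n=-l_n/n$. Its Hessian is $\nabla^2f_n(\beta)=n^{-1}\sum_i\int_0^1V(\beta,t)\,dN_i(t)$. Since $V$ is a covariance matrix, $f_n$ is a smooth convex function on $\mathbb R^d$.

Let $\tilde\beta$ minimize $f_n$. The ALASSO estimator $\hat\beta$ minimizes
$$f_n(\beta)+\lambda_n\sum_{j=1}^d|\beta_j|/|\tilde\beta_j| ,\tag{2}$$
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. We take $\lambda_n>0$, since $\lambda_n=0$ simply returns $\tilde\beta$. The tuning parameter may be random, in which case its limits are understood in probability. Vector norms are Euclidean and matrix norms are the induced ones.

Like Zhang & Lu, we assume the conditions of Andersen & Gill (1982):

(A) $\int_0^1h_0(t)\,dt<\infty$.

(B) For some neighborhood $\mathcal B$ of $\beta_0$, each $S^{(k)}$ converges in probability to $s^{(k)}$ uniformly on $\mathcal B\times[0,1]$.

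(C) For some $\epsilon>0$, $\;n^{-1/2}\sup_{i,t}\|z_i(t)\|\,Y_i(t)\,1\{\beta_0'z_i(t)>-\epsilon\|z_i(t)\|\}\to_p0$.

(D) On $\mathcal B\times[0,1]$, the $s^{(k)}$ are bounded and are continuous in $\beta$ uniformly in $t$, and $s^{(0)}$ is bounded away from zero, with gradient $s^{(1)}$ and Hessian $s^{(2)}$. The matrix $I$ is positive definite.

We need two classical facts. Both concern the unpenalized likelihood only.

**(F1)** The estimate $\tilde\beta$ exists with probability tending to one, and $\sqrt n(\tilde\beta-\beta_0)\to_dN(0,I^{-1})$.

**(F2)** If $0\le\rho_n\to_p0$, then $\sup_{\|\beta-\beta_0\|\le\rho_n}\|\nabla^2f_n(\beta)-I\|\to_p0$.

Fact (F1) is Lemma 3.1 and Theorem 3.2 of Andersen & Gill (1982), on which Zhang & Lu also rely. Fact (F2) is part of the proof of that theorem, and can be checked directly. By (B) and (D), $V(\beta,t)-v(\beta_0,t)\to_p0$ uniformly in $t$ and in $\|\beta-\beta_0\|\le\rho_n$. Each $N_i$ jumps at most once, so $\nabla^2f_n(\beta)$ is uniformly within $o_p(1)$ of $n^{-1}\sum_i\int_0^1v(\beta_0,t)\,dN_i(t)$. This is an average of bounded, independent and identically distributed matrices with mean $I$, and the law of large numbers applies.

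## 3 The ALASSO as a Thresholding Rule

The following lemma contains everything we need about the penalty. It involves no probability.

**Lemma 1.** *Let $f$ be a convex, twice continuously differentiable function on $\mathbb R^d$ that is minimized at $\tilde\beta$. Given $\lambda>0$ and $0<m\le M$, put*
$$r=(2d\lambda/m)^{1/2},\qquad K=2dM/m .$$
*Suppose that the eigenvalues of $\nabla^2f$ lie in $[m,M]$ on the ball $B=\{\beta:\|\beta-\tilde\beta\|\le r\}$. Then $F(\beta)=f(\beta)+\lambda\sum_j|\beta_j|/|\tilde\beta_j|$ has a unique minimizer $\hat\beta$ over $\mathbb R^d$, and:*

*(a) $\|\hat\beta-\tilde\beta\|\le r$;*

*(b) if $\hat\beta_j\neq0$, then $r\le K|\tilde\beta_j|$ and*
$$\frac{\partial f}{\partial\beta_j}(\hat\beta)=-\lambda\,\frac{\operatorname{sign}(\hat\beta_j)}{|\tilde\beta_j|}.\tag{3}$$

The selected model therefore lies between two models obtained by thresholding $\tilde\beta$:
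$$\{j:|\tilde\beta_j|>r\}\ \subseteq\ \{j:\hat\beta_j\ne0\}\ \subseteq\ \{j:|\tilde\beta_j|\ge r/K\}.$$
Both thresholds are of order $\sqrt\lambda$. This explains the condition $n\lambda_n\to\infty$ in the next section: it places the thresholds above the noise level $n^{-1/2}$ of $\tilde\beta$.

## 4 Asymptotic Properties of the ALASSO Estimator

Order the covariates so that the nonzero components of $\beta_0$ are $\beta_{10},\dots,\beta_{s0}$. Superscripts $(1)$ and $(2)$ denote the first $s$ and the last $d-s$ components of a vector. Let $I_1$ be the leading $s\times s$ block of $I$, and let
$$b_1=\big(\operatorname{sign}(\beta_{10})/|\beta_{10}|,\ \dots,\ \operatorname{sign}(\beta_{s0})/|\beta_{s0}|\big)'.$$
The following are the two theorems of Zhang & Lu (2007), in the form that allows $\sqrt n\lambda_n$ a nonzero limit.

**Theorem 1.** (Consistency) *Under the assumptions of Section 2, let $\sqrt n\lambda_n=O_p(1)$. Then (2) has a unique minimizer $\hat\beta$ with probability tending to one, and $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$.*

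**Theorem 2.** (Oracle Property) *Under the assumptions of Section 2, let $\sqrt n\lambda_n\to\lambda_0\in[0,\infty)$ and $n\lambda_n\to\infty$. Then:*

*(i) (Sparsity) $P(\hat\beta^{(2)}=0)\to1$;*

*(ii) (Asymptotic normality) $\sqrt n(\hat\beta^{(1)}-\beta_0^{(1)})\to_dN(-\lambda_0I_1^{-1}b_1,\ I_1^{-1})$.*

All proofs are in the Appendix. The proof of (i) uses only $\lambda_n\to0$ and $n\lambda_n\to\infty$, so selection is consistent over this wider range, as it is in linear regression (Amann & Schneider 2018, Theorem 6). Zhang & Lu remark that any root-$n$ consistent estimator may replace $\tilde\beta$ in the weights. Section A.4 proves both theorems in that generality.

## 5 Discussion

The simplification comes from asking for less accuracy at the start. Under the tuning of Theorem 2, the bound $\|\hat\beta-\tilde\beta\|=O_p(\sqrt{\lambda_n})$ is weaker than the root-$n$ rate. It nevertheless shows that the gradient of $f_n$ at $\hat\beta$ is $O_p(\sqrt{\lambda_n})$. The penalty on an irrelevant variable has slope of order at least $\sqrt n\lambda_n$, which is larger by the factor $\sqrt{n\lambda_n}$. So the crude bound gives sparsity under exactly the usual condition, and the root-$n$ rate becomes a consequence. We need no stochastic expansion of the penalized criterion, no limit theorem for its minimizers, no auxiliary estimator on the submodel and no subgradients.

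The scope of the asymptotic results is that of the original theorems: $d$ and $\beta_0$ are fixed. We make no claim of uniformity in $\beta_0$, which fails for the oracle limit already in linear regression (Pötscher & Schneider 2009).

## Appendix

### A.1 Proof of Lemma 1

Each ratio in the penalty is at most one at $\beta=\tilde\beta$, so
$$F(\tilde\beta)\le f(\tilde\beta)+d\lambda=f(\tilde\beta)+mr^2/2 .$$
Since $\nabla f(\tilde\beta)=0$, Taylor's theorem gives $f\ge f(\tilde\beta)+mr^2/2$ on the boundary of $B$. By convexity along rays from $\tilde\beta$, a point $\beta$ at distance $tr$ from $\tilde\beta$, with $t>1$, satisfies
$$F(\beta)\ge f(\beta)\ge f(\tilde\beta)+t\,mr^2/2>F(\tilde\beta).$$
The part of $B$ on which $F$ is finite is compact and convex and contains $\tilde\beta$, and there $F$ is continuous and strictly convex. Hence $F$ has a unique global minimizer, which lies in $B$. This proves (a).

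If $\hat\beta_j\ne0$, then $\tilde\beta_j\neq0$ and $F$ is differentiable in $\beta_j$ at $\hat\beta$. Setting the derivative to zero gives (3). Therefore
$$\lambda/|\tilde\beta_j|\le\|\nabla f(\hat\beta)-\nabla f(\tilde\beta)\|\le Mr ,$$
and substituting $\lambda=mr^2/(2d)$ gives $r\le K|\tilde\beta_j|$. ∎

### A.2 Proof of Theorem 1

Until the last paragraph we use only $\lambda_n\to_p0$, and we ignore events whose probability tends to zero. Let $m$ be half the smallest eigenvalue of $I$, let $M$ be twice the largest, and put $r_n=(2d\lambda_n/m)^{1/2}$. By (F1), and (F2) with $\rho_n=\|\tilde\beta-\beta_0\|+r_n$, Lemma 1 applies to $f_n$. Thus $\hat\beta$ exists, is unique, and converges in probability to $\beta_0$. In particular its first $s$ components are nonzero and have the correct signs. There are two cases.

*Case 1: $\hat\beta^{(2)}\ne0$.* Some $j$ has $\hat\beta_j\ne0$ and $\beta_{j0}=0$, so Lemma 1 gives
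$$\|\hat\beta-\tilde\beta\|\le r_n\le K\|\tilde\beta-\beta_0\| .\tag{A1}$$

*Case 2: $\hat\beta^{(2)}=0$.* Define, whichever case occurs,
$$H=\int_0^1\nabla^2f_n\{\tilde\beta+t(\hat\beta-\tilde\beta)\}\,dt,\qquad \hat b=\big(\operatorname{sign}(\hat\beta_j)/|\tilde\beta_j|\big)_{j\le s}.$$
Then $\nabla f_n(\hat\beta)=H(\hat\beta-\tilde\beta)$, $\hat b\to_pb_1$, and $H\to_pI$ by (F2). Equation (3) for $j\le s$ reads $\{H(\hat\beta-\tilde\beta)\}^{(1)}=-\lambda_n\hat b$. In the present case $\{H(\hat\beta-\beta_0)\}^{(1)}=H_1(\hat\beta^{(1)}-\beta_0^{(1)})$, where $H_1\to_pI_1$ is the leading $s\times s$ block of $H$. Hence
$$\sqrt n(\hat\beta^{(1)}-\beta_0^{(1)})=H_1^{-1}\Big[\{H\sqrt n(\tilde\beta-\beta_0)\}^{(1)}-\sqrt n\lambda_n\hat b\Big].\tag{A2}$$

By (F1), the right side of (A1) is $O_p(n^{-1/2})$. When $\sqrt n\lambda_n=O_p(1)$, the right side of (A2) is $O_p(1)$. The two cases together give $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$. ∎

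### A.3 Proof of Theorem 2

(i) Since $n\lambda_n\to\infty$, we have $\sqrt n\,r_n\to\infty$, while $\sqrt n\|\tilde\beta-\beta_0\|=O_p(1)$. The probability of (A1), and hence of Case 1, tends to zero.

(ii) By (i), equation (A2) holds with probability tending to one. By (F1), $H\sqrt n(\tilde\beta-\beta_0)$ has a centered normal limit with covariance $II^{-1}I=I$. The bracket in (A2) therefore converges in distribution to $N(-\lambda_0b_1,I_1)$. Since $H_1^{-1}\to_pI_1^{-1}$, Slutsky's lemma gives the limit $N(-\lambda_0I_1^{-1}b_1,I_1^{-1})$. ∎

### A.4 Extension to Other Root-$n$ Consistent Weights

Suppose that the weights in (2) are $1/|\bar\beta_j|$, where $\bar\beta-\beta_0=O_p(n^{-1/2})$. By Taylor's theorem, (F1) and (F2),
$$0\le\Delta_n:=f_n(\bar\beta)-f_n(\tilde\beta)=O_p(n^{-1}).$$
Keep the ball $B$ centered at $\tilde\beta$, but take $r_n^2=2(d\lambda_n+\Delta_n)/m$. As before, $r_n\to_p0$, and $\sqrt n\,r_n\to\infty$ if $n\lambda_n\to\infty$.

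The new criterion $F$ satisfies $F(\bar\beta)\le f_n(\tilde\beta)+mr_n^2/2$. The argument of Section A.1 then shows that $F>F(\bar\beta)$ outside $B$, so that in particular $\bar\beta\in B$. It again gives a unique minimizer $\hat\beta\in B$, and equation (3) with $|\bar\beta_j|$ in the denominator. If $\hat\beta_j\ne0$, it follows that $\lambda_n\le Mr_n|\bar\beta_j|$, and so $r_n^2\le Kr_n|\bar\beta_j|+2\Delta_n/m$. Thus (A1) is replaced by
$$\|\hat\beta-\tilde\beta\|\le r_n\le K\|\bar\beta-\beta_0\|+(2\Delta_n/m)^{1/2},$$
whose right side is still $O_p(n^{-1/2})$. Equation (A2) holds with $\hat b=(\operatorname{sign}(\hat\beta_j)/|\bar\beta_j|)_{j\le s}$, which still converges to $b_1$. Both theorems now follow as in Sections A.2 and A.3. ∎
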